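# Trade-off between synapse number and synaptic states in stochastic perceptron learning

Claude

*Autonomous unpublished manuscript*

A perceptron with discrete synapses can learn by modifying a random fraction of them after each error, provided that its inputs are sufficiently redundant. We determine how much of this redundancy can be replaced by synaptic states. For $p$ patterns with separation margin $\epsilon$, and $2\le K\le1/\epsilon$ states per synapse, we prove that a number of synapses of order $\ln p/(K^2\epsilon^4)$ suffices. The synapse is a ladder with hard bounds, and its efficacy may remain binary. Learning converges with high probability for every initial state and presentation order, and takes $O(\epsilon^{-2})$ updates from a random start. We then show that, in the worst case, no time-invariant $K$-state synapse whose mean absolute efficacy is comparable to its maximum improves this law. The lower bound assumes small $K\epsilon$, $p\ge\epsilon^{-25}$, inputs $\pm1$, and an equilibrium start. With a small constant fraction of the above number of synapses, an adaptive teacher forces $p^{\Omega(1/\epsilon^2)}$ errors although a binary solution exists. For the binary ladder the same delay occurs with $0/1$ inputs, in every presentation order.

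## I. INTRODUCTION

Senn and Fusi [1] studied a perceptron whose binary synapses switch with a small probability when the response is unsatisfactory. Their convergence theorem requires the number $N$ of inputs to be large at fixed separation margin $\epsilon$. With their parameters it allows an order of $\epsilon^{-12}$ updates, and their estimate of the failure probability is of order $\epsilon^{-52}/N$. They remark that a similar theorem holds for synapses with more states (Sec. IV D of [1]), but do not quantify what the states achieve. Both the number of synapses and the number of states are costly, in tissue as in hardware. We ask at what rate one can be exchanged for the other, and whether an elaborate synapse can obtain a better rate than a simple one.

The role of synaptic states is best understood for memory traces of random stimuli. With hard bounds the memory lifetime grows quadratically with the number of levels, but only if potentiation and depression are finely balanced [2]. Hidden states can prolong the trace [3], within limits that hold for all Markov synapses [4]. In supervised learning, hidden states greatly improve the performance on random patterns, as shown by simulations and mean field calculations [5]. For arbitrary separable patterns, the classical bound [6] extends to quantized weights when the quantization error is smaller than the margin, or when the weights do not reach their bounds [7]. Convergence estimates for stochastic rounding in convex optimization have an error floor set by the resolution [8]. To our knowledge, none of these results determines how the necessary number of synapses depends on their number of states.

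We show that the worst-case requirement for $K$-state synapses is

$$N\asymp\frac{\ln p}{K^2\epsilon^4},\tag{1}$$

for small $K\epsilon$ and a number of patterns $p$ exceeding a fixed power of $1/\epsilon$. In this sense one $K$-state synapse is worth an order of $K^2$ binary ones. The rate is attained by the obvious multilevel version of the rule in [1], without fine balance of the learning rates. The matching lower bound allows arbitrary time-invariant transition matrices, different for each synapse, as long as the efficacies are not mostly negligible. It uses $\pm1$ inputs, an equilibrium start and an adaptive presentation order. For the multilevel synapse with binary efficacy we also prove it in the scenario of [1], with $0/1$ inputs and cyclic presentation.

Section II defines the model. Section III states the theorems and outlines their proofs, and Sec. IV discusses their scope. The complete proofs are in Appendixes A–C.

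## II. MODEL

### A. Neuron and patterns

We consider one output neuron with $N$ inputs, coded either as $\xi\in\{0,1\}^N$ or as $\xi\in\{\pm1\}^N$. Each pattern has a desired output $y=\pm1$. The postsynaptic current is $h=w\cdot\xi/N$, where $w_j\in[-1,1]$ is the efficacy of synapse $j$ net of inhibition. For the excitatory weights $J_j$ of [1] with global inhibition $g_I=1/2$, this is $w_j=2J_j-1$.

A set of patterns is *$\epsilon$-separable* if there are $S\in[-1,1]^N$ and $\theta\in\mathbf R$ such that

$$y\,(S\cdot\xi/N-\theta)\ge\epsilon\quad\text{for all patterns.}\tag{2}$$

The neuron has a threshold $\theta_o$ and a learning margin $\delta_o\ge0$. It makes an *error* if $y(h-\theta_o)\le0$. A *solution* is a weight vector that makes no error on the set. An *update* takes place if

$$y(h-\theta_o)\le\delta_o .\tag{3}$$

### B. Synapses with finitely many states

A *$K$-state synapse* has at most $K$ states $k$, an efficacy $w_j(k)$ for each of them, and two stochastic matrices $M_j^\pm$. At an update it receives the signal $z_j=y\xi_j$. If $z_j=\pm1$ it makes one transition according to $M_j^{\pm}$, independently of the other synapses. If $z_j=0$ it does not change. When $(M_j^++M_j^-)/2$ is irreducible, we write $\pi_j$ for its stationary distribution. In an *equilibrium start* the initial states are drawn independently from the $\pi_j$.

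A *ladder* has levels $k=1,\dots,L$. Upon the signal $\pm1$ it moves from $k$ to $k\pm1$ with probability $q^\pm$, unless this would take it off the ladder. With $\pm1$ inputs we take $q^+=q^-$, so that in either coding all synapses involved in one update use the same probability. We consider two versions.

* The *graded ladder* has efficacy $(2k-L-1)/(L-1)$, and $K=L$ states.
* The *binary ladder* has efficacy $\pm1$. After each nonzero signal this sign is redrawn, with mean $(2k-L-1)/(L-1)$ at the new level $k$. It has $K=2L-2$ states.

For $L=2$ both are the synapse of [1]. In a *uniform start* the levels are independent and uniform, and the signs are drawn as above. This is the equilibrium start when $q^+=q^-$.

### C. Presentation of the patterns

A teacher presents patterns from a fixed set. Its choice may depend on the past and on the current synaptic states. Repeated cycles through the set are a special case. If every pattern keeps being presented and the updates cease, the weights are a solution.

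## III. RESULTS

### A. Convergence with ladder synapses

**Theorem 1.** *Consider $p$ patterns satisfying (2), in either coding, and graded or binary ladders with $2\le L\le1/\epsilon$. Set $\varrho=L\epsilon/128$ and $\theta_o=\varrho\theta$. Choose $0\le\delta_o\le\varrho\epsilon/2$ and $0<q^\pm\le(L\epsilon/64)^2$, and let $q=\min\{q^+,q^-\}$. Suppose that*

$$N\ge\frac{2^{14}\ln p}{q\epsilon^2}.$$

*Then the following holds for every teacher.*

*(a) From any initial state there are fewer than $\lceil2^{15}/(q\epsilon^2)\rceil$ updates, with probability at least $1-e^{-N}$.*

*(b) From a uniform start there are fewer than $\lceil L^2/q\rceil$ updates, with probability at least $1-\exp(-2^{-15}L^2\epsilon^2N)$.*

At the largest admissible learning rate the condition reads $N\ge2^{26}\ln p/(L^2\epsilon^4)$. This is the upper bound in (1). Part (b) then gives $O(\epsilon^{-2})$ updates for every $L$, the order of the classical bound for unbounded real weights [6].

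### B. A lower bound for general synapses

The lower bounds concern the range

$$p\ge\epsilon^{-25},\qquad\frac{16\ln p}{\epsilon^2}\le N\le\frac{c\,\ln p}{K^2\epsilon^4},\tag{4}$$

where $0<\epsilon<1$. Here and below, $c>0$ is a sufficiently small absolute constant.

In this range binary solutions always exist. Indeed, draw independent signs $w_j$ with means $rS_j$, where $r^2=4\ln p/(\epsilon^2N)$, and use the threshold $r\theta$. By Hoeffding's inequality, $w$ fails to be a solution with probability at most $p\,e^{-r^2\epsilon^2N/2}\le1/2$. By the Cauchy–Schwarz inequality, a *uniformly* random binary vector is therefore a solution with probability at least

$$\tfrac14(1+r^2)^{-N}\ge\tfrac14\,p^{-4/\epsilon^2}.\tag{5}$$

**Theorem 2.** *Assume (4). Take any $N$ synapses with $K$ states and irreducible $(M_j^++M_j^-)/2$, an equilibrium start, and any $\theta_o$ and $\delta_o\ge0$. Let $\bar w=N^{-1}\sum_{j,k}\pi_j(k)|w_j(k)|$, and suppose that $\bar w\ln p\ge1600$.*

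*(a) There are at most $p$ patterns in $\{\pm1\}^N$, satisfying (2) with a binary $S$ and $\theta=0$, and a teacher with the following property. With probability at least $1-p^{-c\bar w/\epsilon^2}$, each of the first $\lfloor p^{c\bar w/\epsilon^2}\rfloor$ presentations is an error.*

*(b) Suppose that all efficacies are $\pm1$. Then there are an $\epsilon$-separable set of at most $p$ patterns in $\{\pm1\}^N$ and a teacher who observes only whether updates occur, with the following property. With probability at least $1-p^{-c}$, there are $\lfloor p^c\rfloor$ updates before any solution is reached.*

For efficacies $\pm1$ we have $\bar w=1$, and for the graded ladder $\bar w\ge1/2$. Whenever $\bar w$ is bounded below, a guarantee like Theorem 1 thus requires the number of synapses given by (1). The failure below this number is severe. By (5), the number of errors in part (a) matches the cost of blind guessing, up to the constant in the exponent.

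### C. A lower bound for every presentation order

For the binary ladder, neither signed inputs nor an adverse teacher are needed.

**Theorem 3.** *Assume (4) with $K=2L-2$. There is an $\epsilon$-separable set of at most $p$ patterns in $\{0,1\}^N$ with the following property. Take binary ladders with a uniform start, any $q^\pm\le1/2$, any $\theta_o$ and $\delta_o\ge0$, and any teacher. With probability at least $1-p^{-c/\epsilon^2}$, no solution is reached within $p^{c/\epsilon^2}$ updates.*

In particular, for a single output neuron, the required $N$ cannot be independent of the number of patterns. The theorem in [1] is formulated for recurrent networks with componentwise separable patterns, a property that we do not claim for this example.

### D. Outline of the proofs

#### 1. Counting update sequences

The stop-learning condition (3) couples the synapses. As in [1], we group the trajectories by their sequence of updates. We do not condition on this sequence, however. We impose it, which leaves the synapses independent, and bound the probability that (3) holds at every step. We then sum over the $p^n$ sequences of length $n$, as in sample compression arguments [9].

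#### 2. One ladder driven by an arbitrary sequence

A ladder whose signals have bias $\epsilon$ acquires a mean efficacy of order $L\epsilon$. The product of signal and efficacy, which we call the *gain*, is then of order $L\epsilon^2$. We need such a bound for every signal sequence, with exponential control of the fluctuations. Related questions about the expected gain have been studied for saturating counters [10] and for prediction without loss [11]. We show that one quadratic quantity bounds the expected gain from below, and bounds both its variance and the net signal from above. The factor $L^2$ comes from these three estimates together.

#### 3. Few states amplify little

A $K$-state chain in its steady state amplifies a bias $\epsilon$ to at most $O(K\epsilon)$. This principle is due to Hellman and Cover [12]. The useful part of the current is therefore $O(K\epsilon^2)$. Among $p$ random patterns, on the other hand, some oppose the present weights by an amount of order $\sqrt{\ln p/N}$. Equating the two quantities gives (1).

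#### 4. Reusing a finite set of patterns

Over times much longer than $p$ the patterns recur, and the synapses no longer see independent signals. We construct a potential that bounds the chance of future success, in the manner of a pessimistic estimator [13]. We then show that one fixed set of patterns always offers an error that does not increase its expectation. For Theorem 3 we use instead a potential that no pattern in the set can increase much.

## IV. DISCUSSION

### A. Levels versus additional synapses

According to (1), a synapse with $b$ bits does the work of an order of $4^b$ binary synapses. The additional states need not be visible in the efficacy. With $L$ of order $1/\epsilon$, binary ladders learn with $O(\epsilon^{-2}\ln p)$ synapses, the order at which random rounding guarantees that a binary solution exists.

The quadratic advantage also survives unequal learning rates. With $0/1$ inputs, any fixed ratio $q^+/q^-$ costs only a constant factor in Theorem 1. This contrasts with the memory lifetime in the absence of a stop-learning condition [2]. We do assume that inhibition is set to the middle of the synaptic range.

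### B. Limits of the results

The law (1) is a worst-case statement, and its constants are not optimized. It does not describe random patterns near capacity. The equilibrium start in Theorem 2 excludes any better theorem valid for all initial states, but leaves open the use of a specially prepared state. It also remains open whether some other synapse outperforms the ladder when the inputs are restricted to $0/1$ or the order is cyclic. Finally, our transition matrices are constant in time. An external clock is known to defeat the Hellman–Cover bound in hypothesis testing [14], and it might also change the exchange rate found here.

## APPENDIX A: PROOF OF THEOREM 1

### 1. An inequality for one synapse

Set $m=L-1$ and $\lambda=1/(2L^2)$.

**Lemma 1.** *Drive a graded or binary ladder with a fixed sequence $z_1,\dots,z_n\in\{0,\pm1\}$ and step probabilities $q_t\le1/2$. Let $w_t$ be its efficacy before step $t$. For $|s|\le1/144$,*

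$$\ln\mathbf E\exp\Big[-\lambda\sum_tq_tz_t\Big(\frac m2w_t-Ls\Big)\Big]\le\Gamma+\lambda\sum_tq_t(64s^2+q_t),\tag{A1}$$

*where $\Gamma=1$ for an arbitrary start and $\Gamma=2s^2$ for a uniform start.*

The proof occupies Secs. 2–5. Steps with $z_t=0$ may be deleted, so we assume $z_t=\pm1$. We treat the graded ladder first.

### 2. The expected future gain

Let $X_t$ be the level before step $t$, and let $x(k)=k-(L+1)/2$. Define

$$G=\sum_tq_tz_tx(X_t),\qquad V_t(k)=\mathbf E\Big[\sum_{r\ge t}q_rz_rx(X_r)\,\Big|\,X_t=k\Big],$$

with $V_{n+1}=0$. Let $\bar V_t$ be the average of $V_t$ over the $L$ levels. Set $U_t(i)=V_t(i+1)-V_t(i)$ for $1\le i\le m$, and $U_t(0)=U_t(L)=0$.

When discussing one step we abbreviate $q=q_t$, $z=z_t$ and $U=U_{t+1}$. Conditioning on this step gives

$$U_t(i)=qz+(1-q)U(i)+qU(i+z)\quad(1\le i\le m),\qquad \bar V_t-\bar V_{t+1}=\frac{qz}L\sum_iU(i).\tag{A2}$$

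Hence $H_t(i)=i+U_t(i)$ obeys

$$H_t(i)=(1-q)H_{t+1}(i)+qH_{t+1}(i+z)\quad(1\le i\le m).\tag{A3}$$

By backward induction $0\le H_t\le L$, and so $|U_t|\le L$.

For a function $U$ vanishing at $0$ and $L$, write $\mathcal E(U)=\sum_{i=0}^m[U(i+1)-U(i)]^2$. Its total variation is at least $2\|U\|_\infty$, so

$$\|U\|_\infty^2\le L\,\mathcal E(U)/4.\tag{A4}$$

We set $E_t=\mathcal E(U_{t+1})/L$ and $u=\|U_1\|/\sqrt L$, where $\|\cdot\|$ is the Euclidean norm. Note that $\|U_1\|_1\le Lu$.

### 3. A lower bound on the expected gain

Let $W(i)=(1-q)U(i)+qU(i+z)$ for $1\le i\le m$. Put $\beta=U(1)$ if $z=1$, and $\beta=U(m)$ if $z=-1$. Then $\sum W=\sum U-q\beta$, and

$$\begin{aligned}\|W\|^2&=(1-q)\|U\|^2+q(\|U\|^2-\beta^2)-q(1-q)[\mathcal E(U)-\beta^2]\\&=\|U\|^2-q(1-q)\mathcal E(U)-q^2\beta^2.\end{aligned}\tag{A5}$$

We have $\|U_t\|^2=\|W\|^2+2qz\sum W+q^2m$. Using (A2), $q\le1/2$ and $-\beta^2-2z\beta\le1$, we get

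$$\|U_t\|^2-\|U_{t+1}\|^2\le2L(\bar V_t-\bar V_{t+1})-\tfrac12Lq_tE_t+Lq_t^2 .$$

Summation over $t$ yields

$$\bar V_1\ge\frac{u^2}2+\frac14\sum_tq_tE_t-\frac12\sum_tq_t^2 .\tag{A6}$$

### 4. An upper bound on the net signal

We next show that

$$\Big|\sum_tq_tz_t\Big|\le2u+\frac1L\sum_tq_t\big(4\sqrt{E_t}+9E_t+4q_t\big).\tag{A7}$$

Let $\phi(a)=a(L-a)$, let $\psi$ be a primitive of $\phi$, and set

$$\Psi_t=\sum_{i=1}^m[\psi(H_t(i))-\psi(i)].$$

On $[0,L]$ we have $|\phi|\le L^2/4$ and $|\phi'|\le L$. Thus $\Psi_{n+1}=0$ and $|\Psi_1|\le L^3u/4$.

Fix $t$. Write $\phi_i=\phi(H_{t+1}(i))$, so that $\phi_0=\phi_L=0$. For $0\le i\le m$ write $\Delta_i=H_{t+1}(i+1)-H_{t+1}(i)=1+\gamma_i$. Then

$$|\Delta_i|\le L,\qquad\sum\gamma_i=0,\qquad\sum\gamma_i^2=LE_t,\qquad\sum|\gamma_i|\le L\sqrt{E_t}.$$

Taylor's formula and (A3) give

$$|\Psi_t-\Psi_{t+1}-qzI|\le\tfrac12Lq^2\sum\Delta_i^2=\tfrac12L^2q^2(1+E_t),\tag{A8}$$

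where $I=\sum\phi_i\Delta_i$ if $z=1$, and $I=\sum\phi_{i+1}\Delta_i$ if $z=-1$. In both cases

$$I=\sum\frac{\phi_i+\phi_{i+1}}2\Delta_i-\frac z2\sum(\phi_{i+1}-\phi_i)\gamma_i ,$$

because $\sum(\phi_{i+1}-\phi_i)=0$.

The first term is the trapezoidal rule for $\int_0^L\phi$. Since $\phi$ is quadratic, it equals $(L^3-\sum\Delta_i^3)/6$ exactly. Moreover,

$$\Big|\sum\Delta_i^3-L\Big|=\Big|\sum\gamma_i^2(2+\Delta_i)\Big|\le2L^2E_t .$$

The second term has modulus at most $(L/2)\sum(1+|\gamma_i|)|\gamma_i|\le L^2(\sqrt{E_t}+E_t)/2$. Therefore

$$\Big|I-\frac{L^3-L}6\Big|\le L^2\Big(\frac{\sqrt{E_t}}2+\frac{5E_t}6\Big).$$

Insert this in (A8), sum over $t$, and divide by $(L^3-L)/6\ge L^3/8$. Since $20/3+4q_t\le9$, we obtain (A7).

### 5. Fluctuations of the gain

Let $\zeta_t$ be the indicator that a move is attempted at step $t$. By the definition of $V_t$,

$$G-V_1(X_1)=\sum_t(\zeta_t-q_t)d_t ,$$

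where $d_t$ is the change of $V_{t+1}$ that the attempt would cause. It is determined by $X_t$, and $|d_t|\le\|U_{t+1}\|_\infty$. Thus $\lambda|d_t|\le1$, and $d_t^2\le L^2E_t/4$ by (A4). Using $e^a\le1+a+a^2$ for $|a|\le1$, successively at each step, we get

$$\ln\mathbf E[e^{-\lambda G}\mid X_1]\le-\lambda V_1(X_1)+\frac\lambda8\sum_tq_tE_t .\tag{A9}$$

For $|s|\le1/144$, inequality (A7) implies

$$Ls\sum_tq_tz_t\le\frac{u^2}4+4L^2s^2+\sum_tq_t\Big(\frac{E_t}8+64s^2+\frac{q_t}{36}\Big).\tag{A10}$$

Here we used $4|s|\sqrt{E_t}\le E_t/16+64s^2$. When (A6), (A9) and (A10) are combined, the terms in $E_t$ cancel. Conditionally on $X_1$, the left side of (A1) is at most

$$\lambda\Big[\bar V_1-V_1(X_1)-\frac{u^2}4\Big]+2s^2+\lambda\sum_tq_t\Big(64s^2+\frac{19}{36}q_t\Big).$$

The range of $V_1$ has length at most $Lu$. For an arbitrary start the first term is therefore at most $\lambda(Lu-u^2/4)\le1/2$. For a uniform start, Hoeffding's lemma gives $\ln\mathbf E\,e^{\lambda[\bar V_1-V_1(X_1)]}\le\lambda u^2/16$, which is absorbed by $-\lambda u^2/4$. This proves (A1) for the graded ladder.

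For the binary ladder, condition on all the levels. The signs are then independent, and $mw_t/2$ has mean $x(X_t)$. By Hoeffding's lemma, step $t$ adds at most $\lambda^2q_t^2m^2/8\le\lambda q_t^2/16$ to the bound. An arbitrary initial sign adds at most $\lambda q_1m\le1/8$. Since $19/36+1/16<1$ and $1/2+1/8+2s^2<1$, Lemma 1 follows.

### 6. Learning stops

Set $\sigma=m\epsilon/256$, so that $L\sigma=m\varrho/2$ and $\sigma<1/144$. By (2) and (3), every update satisfies

$$\sum_jz_j\Big(\frac m2w_j-L\sigma S_j\Big)\le\frac m2(\delta_o-\varrho\epsilon)N\le-\frac{L\sigma\epsilon N}2 .\tag{A11}$$

Index the random choices of the synapses by the number of the update. Fix a sequence of $n$ patterns, and consider the process that is forced to update on them with the same random choices. If these patterns cause the first $n$ actual updates, the forced process satisfies (A11) at every step.

In the forced process the synapses are independent. Multiply (A11) by $q_t$, sum over $t$, and apply Markov's inequality and Lemma 1 with $s=\sigma S_j$. The probability of this event is at most

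$$\exp\Big[N\Gamma+\lambda N\sum_tq_t\Big(64\sigma^2+q_t-\frac{L\sigma\epsilon}2\Big)\Big]\le\exp\big[N\Gamma-2^{-13}nq\epsilon^2N\big],$$

where now $q=\min\{q^+,q^-\}$. We used $64\sigma^2\le L\sigma\epsilon/4$ and $q_t\le(L\epsilon/64)^2\le L\sigma\epsilon/8$. We may take $\Gamma=1$ in case (a), and $\Gamma=2^{-15}L^2\epsilon^2\ge2\sigma^2$ in case (b).

There are $p^n\le\exp(2^{-14}nq\epsilon^2N)$ sequences. For $n\ge2^{15}\Gamma/(q\epsilon^2)$, the probability that $n$ updates occur is therefore at most $e^{-N\Gamma}$. This proves Theorem 1.

## APPENDIX B: PROOF OF THEOREM 2(a)

Here and in Appendix C we use three consequences of (4), for small $c$: we have $K\epsilon\le\sqrt c$, we have $K\le N\le p^{1/5}$, and $N$ exceeds any prescribed absolute constant.

### 1. Response to a small bias

For $|b|\le1$ let $P_b=\frac{1+b}2M^++\frac{1-b}2M^-$. The next lemma is a form of the Hellman–Cover principle [12]. Its stationary part is a standard entrywise perturbation bound [15].

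**Lemma 2.** *Let $P_0$ be irreducible on at most $K$ states, with stationary distribution $\pi$. Let $Q(k,\cdot)=P_{b(k)}(k,\cdot)$, where $|b(k)|\le\beta\le1/(20K)$. Then $|(\pi Q^t)(k)-\pi(k)|\le5K\beta\,\pi(k)$ for all $k$ and $t\ge0$.*

*Proof.* Entrywise, $(1-\beta)P_0\le Q\le(1+\beta)P_0$. By the Markov chain tree theorem, the stationary probability of $k$ is proportional to a sum over the spanning trees directed towards $k$. Each term is the product of the at most $K-1$ transition probabilities on the tree. The stationary distribution $\pi'$ of $Q$ thus satisfies $\gamma^{-1}\pi\le\pi'\le\gamma\pi$, with $\gamma=[(1+\beta)/(1-\beta)]^{K-1}$. Hence $\pi Q^t\le\gamma\pi'\le\gamma^2\pi$, and likewise $\pi Q^t\ge\gamma^{-2}\pi$. Finally, $\gamma^2-1\le5K\beta$. ∎

### 2. A reference process

Choose $S=\pm(1,\dots,1)$, with the sign such that $\sum_{j,k}S_j\pi_j(k)w_j(k)\le0$. Set

$$R=\frac1{8\epsilon}\sqrt{\frac{\ln p}N},\qquad\tau=4\epsilon R,\qquad b_j(k)=2\epsilon S_j-\tau\,\mathrm{sgn}\,w_j(k).$$

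By (4), $60K\epsilon\le R\le1/32$. In particular $\tau\le\epsilon/8$ and $|b_j|\le3\epsilon$. Let $Q_j$ be the matrix of Lemma 2 for the bias $b_j$. Define

$$g_j=S_jw_j-R|w_j|,\qquad f_j=\exp\Big[\frac R{40}\Big(g_j+\frac{R\bar w}4\Big)\Big].$$

Call a configuration $x=(x_1,\dots,x_N)$ of synaptic states *ordinary* if $\sum_jg_j(x_j)<-R\bar wN/4$. Equivalently, $\prod_jf_j(x_j)<1$.

We have $|g_j|\le2|w_j|$, and the relative error in Lemma 2 is at most $15K\epsilon\le R/4$. For every integer $s\ge0$ it follows that

$$\sum_j\pi_jQ_j^sg_j\le-\frac{R\bar wN}2,\qquad\sum_j\pi_jQ_j^s(g_j^2)\le5\bar wN .$$

With $e^a\le1+a+a^2$ this gives $\prod_j\pi_jQ_j^sf_j\le\exp(-R^2\bar wN/320)$. Set $\alpha=1/120$ and

$$F_s(x)=\prod_j\big[(Q_j^sf_j)(x_j)\big]^\alpha .$$

For the equilibrium start $x^0$, Jensen's inequality yields

$$\mathbf EF_s(x^0)\le\exp(-\alpha R^2\bar wN/320)\le p^{-2c\bar w/\epsilon^2}.\tag{B1}$$

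Let $T=\lfloor p^{c\bar w/\epsilon^2}\rfloor$. The potential at time $t$ is $\Phi_t=\sum_{s=0}^{T-1-t}F_s$, with $\Phi_T=0$. For $t<T$ it is at least 1 at every configuration that is not ordinary.

### 3. Many signals do not increase the potential

Fix $t<T$ and an ordinary $x$, and write $b_j=b_j(x_j)$. Let $\mu_x$ be the product distribution on $z\in\{\pm1\}^N$ with means $b_j$. Let $x'$ be the configuration after an update with signal $z$. We claim that

$$\mathbf E[\Phi_{t+1}(x')\mid x,z]\le\Phi_t(x)\tag{B2}$$

holds on a set of signals of $\mu_x$-probability at least $1/16$.

For $s\ge1$, the quantity $(M_j^{z_j}Q_j^{s-1}f_j)(x_j)$ is affine in $z_j$. It can be written as

$$(Q_j^sf_j)(x_j)\,[1+d_{sj}(z_j-b_j)].$$

Here $|d_{sj}|\le1/2$, because $\max f_j\le2\min f_j$. Put $\ell_s(z)=\alpha\sum_jd_{sj}(z_j-b_j)$. We use Jensen's inequality, the bound $\ln(1+a)\le a-a^2/4$ for $|a|<1$, and $(z_j-b_j)^2\ge4/5$. They give

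$$\mathbf E[F_{s-1}(x')\mid x,z]\le a_se^{\ell_s(z)},\qquad a_s=F_s(x)\,e^{-\alpha\|d_s\|^2/5}.\tag{B3}$$

Sums over $s$ below run from $1$ to $T-1-t$.

The variable $\ell=\sum_sa_s\ell_s$ is a linear form in the independent centered variables $z_j-b_j$. Each of them has fourth moment at most three times its squared variance, so $\mathbf E\ell^4\le3(\mathbf E\ell^2)^2$. By the Hölder and Cauchy–Schwarz inequalities,

$$\tfrac13\mathbf E\ell^2\le(\mathbf E|\ell|)^2=4\,(\mathbf E\max\{-\ell,0\})^2\le4\,\mu_x(\ell\le0)\,\mathbf E\ell^2 .$$

Thus $\ell\le0$ with probability at least $1/12$. This is also true if $\ell$ vanishes identically.

Next, $e^{\ell_s}-1-\ell_s$ is nonnegative, with mean at most $e^{\alpha^2\|d_s\|^2/2}-1$ by Hoeffding's lemma. By Markov's inequality, except with probability $1/48$,

$$\sum_sa_s(e^{\ell_s}-1-\ell_s)\le48\sum_sa_s\big(e^{\alpha^2\|d_s\|^2/2}-1\big)\le\sum_sa_s\big(e^{24\alpha^2\|d_s\|^2}-1\big).$$

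Since $24\alpha^2=\alpha/5$, the two events together imply $\sum_sa_se^{\ell_s}\le\sum_sF_s(x)\le\Phi_t(x)$. With (B3) and $1/12-1/48=1/16$, this proves the claim.

### 4. Many of these signals are separable errors

Let $\mu$ be the product distribution with means $2\epsilon S_j$, which does not depend on $x$. Write $w$ for the weights in configuration $x$. Each of the following conditions fails with $\mu_x$-probability at most $1/100$.

(i) $S\cdot z\ge\epsilon N$. The mean of $S\cdot z$ is at least $15\epsilon N/8$, so Hoeffding's inequality bounds the failure probability by $p^{-6}$.

(ii) $w\cdot z<0$. Since $x$ is ordinary, the mean of $w\cdot z$ is

$$2\epsilon\Big[\sum_jg_j(x_j)-R\|w\|_1\Big]\le-2\epsilon R\Big(\frac{\bar wN}4+\|w\|_1\Big).$$

Its variance is at most $\|w\|_1$. Chebyshev's inequality bounds the failure probability by $1/(4\epsilon^2R^2\bar wN)=16/(\bar w\ln p)$.

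(iii) $\mu_x(z)\le100\sqrt p\,\mu(z)$. The $\mu_x$-mean of $\mu_x/\mu$ is at most $[1+\tau^2/(1-4\epsilon^2)]^N\le e^{2\tau^2N}=\sqrt p$, and Markov's inequality applies.

Call $z$ *suitable* for $(x,t)$ if it satisfies (B2) and (i)–(iii). The suitable signals have $\mu_x$-probability at least $1/16-3/100>1/32$. By (iii), their $\mu$-probability is at least $1/(3200\sqrt p)$.

### 5. One set of patterns serves at all times

Draw $p$ signals independently from $\mu$. The probability that none is suitable for a given pair $(x,t)$ is at most $\exp(-\sqrt p/3200)$. There are at most $K^NT\le(eN)^N$ pairs, and $\sqrt p\ge N^{5/2}$. Hence some draw contains a suitable signal for every ordinary $x$ and every $t<T$. Fix such a draw and discard the signals violating (i).

Give each remaining $z$ the label $y=1$ if $\theta_o\ge0$, and $y=-1$ otherwise, and set $\xi=yz$. (If $\theta_o=0$, any labels will do.) These patterns satisfy (2) with $\theta=0$, and (ii) implies an error.

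The teacher presents a suitable pattern as long as the configuration is ordinary. By (B2), the process $\Phi_t(x^t)$, stopped at the first configuration that is not ordinary, is a nonnegative supermartingale. The probability that it stops before time $T$ is at most $\mathbf E\Phi_0(x^0)$. By (B1), this is at most $Tp^{-2c\bar w/\epsilon^2}\le p^{-c\bar w/\epsilon^2}$, which proves Theorem 2(a).

## APPENDIX C: PROOFS OF THEOREMS 2(b) AND 3

### 1. Distracting inputs

Reserve a group $Z$ of at least $N/3$ inputs. There are an absolute constant $c_1>0$ and a set $\mathcal V\subset\{\pm1\}^Z$ of size at most $\sqrt p$ such that

$$\min_{v\in\mathcal V}v\cdot w\le-c_1\sqrt{N\ln p}\qquad\text{for every }w\in\{\pm1\}^Z.\tag{C1}$$

Indeed, $\ln p\le N$, and the standard lower bound for binomial tails shows that, for small $c_1$, a uniform $v$ serves a given $w$ with probability at least $p^{-1/4}$. Since $p\ge N^5$, the probability that $\lfloor\sqrt p\rfloor$ independent vectors all fail is less than $2^{-N}$. A union bound gives (C1). The constant $c$ is chosen after $c_1$.

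### 2. A teacher who sees only the updates

Let $|Z|=\lfloor N/2\rfloor$. Set $S_j=0$ on $Z$. On the other inputs let $S_j$ be a common sign, chosen so that $\sum_{j,k}S_j\pi_j(k)w_j(k)\le0$. On these inputs draw vectors $\chi^1,\dots,\chi^T$, where $T=\lfloor p^c\rfloor$, with independent $\pm1$ entries of mean $4\epsilon S_j$. The signals are all pairs $(\chi^t,v)$ with $v\in\mathcal V$, labeled as in Appendix B 5. In round $t$ the teacher runs through the pairs $(\chi^t,v)$ until the first update occurs.

As long as each round ends with an update, the synapses outside $Z$ agree with independent chains driven by $\chi^1,\chi^2,\dots$. For these chains, Lemma 2 bounds the mean of $\chi^t\cdot w$ at the start of round $t$ by $80K\epsilon^2N\le80\sqrt{cN\ln p}$. By Hoeffding's inequality, $\chi^t\cdot w<c_1\sqrt{N\ln p}$ except with probability $p^{-c_1^2/8}$. In that case (C1) supplies an error, so the weights are not a solution and the round ends with an update.

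Also, $S\cdot\chi^t\ge\epsilon N$ except with probability $p^{-8}$. A union bound over $t$, followed by averaging over the separable draws, gives a fixed set of patterns as required. This proves Theorem 2(b).

### 3. A task with $0/1$ inputs

For Theorem 3, take two groups $A$ and $B$ of $n=\lfloor N/3\rfloor$ inputs, each indexed by the integers modulo $n$. Let $Z$ be the remaining inputs, and let $k=\lceil\epsilon N\rceil\le2\epsilon N$. For each cyclic interval $I$ of length $k$ and each $v\in\mathcal V$, include the patterns

$$\xi^+=\Big(\mathbf 1_A,\ \mathbf 1_{B\setminus I},\ \frac{\mathbf 1+v}2\Big),\qquad\xi^-=\Big(\mathbf 1_{A\setminus I},\ \mathbf 1_B,\ \frac{\mathbf 1-v}2\Big),$$

with labels $+1$ and $-1$. There are at most $2n\sqrt p\le p$ patterns. They satisfy (2) with $S=(\mathbf 1,-\mathbf 1,\mathbf 0)$ and $\theta=0$.

Whatever its threshold, a solution has $w\cdot(\xi^+-\xi^-)>0$ for all $I$ and $v$. Choose $v$ by (C1) and average over $I$. Since $n/k\ge1/(8\epsilon)$, every binary solution satisfies

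$$S\cdot w>c_1Y/8,\qquad Y=\epsilon^{-1}\sqrt{N\ln p}.\tag{C2}$$

### 4. The two groups stay close

For $0\le i\le L$, let $D(i)$ be the number of synapses of $A$ above level $i$, minus the corresponding number for $B$. Then $D(0)=D(L)=0$. Condition on the past and on the pattern causing the next update, with label $y$ and step probability $q$. For $1\le i\le m=L-1$, the new value is $D'(i)=\bar D(i)+\eta(i)$, where

$$\bar D(i)=(1-q)D(i)+qD(i-y)+qr(i).$$

The term $r\ge0$ comes from the $k$ silent inputs, and $\sum r\le k$. The $\eta(i)$ are independent. Each is a signed sum of $\nu_i$ independent centered Bernoulli$(q)$ variables, with $\sum\nu_i\le N$.

Put $a=\|D\|_\infty$. Then $\|\bar D\|_\infty\le a+k$, and (A4) and (A5) give

$$\|\bar D\|^2\le\|D\|^2+q\Big(-\frac{2a^2}L+2ka+k^2\Big)\le\|D\|^2+q\Big(-\frac{a^2}L+2Lk^2\Big).\tag{C3}$$

To control the noise we use a standard consequence of Hoeffding's lemma. A sum $\eta$ of $\nu$ independent centered variables, each with range of length one, satisfies

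$$\mathbf Ee^{t\eta^2}\le(1-t\nu/2)^{-1/2}\qquad(0\le t<2/\nu).\tag{C4}$$

Set $\kappa=1/(32LN)$. The second derivative of $e^{2\kappa x^2}$ is at most $4\kappa e^{6\kappa x^2}$. Add the terms of $\eta(i)$ one at a time. By Taylor's formula, each term increases the expectation of this function by at most $2\kappa q\,\mathbf Ee^{12\kappa(\eta^2+1)}$, where $\eta$ is the preceding partial sum. By (C4), this is at most $4\kappa q$. Hence

$$\mathbf Ee^{2\kappa\eta(i)^2}\le e^{4\kappa q\nu_i}.$$

Since $|\bar D(i)|\le n$, we have $4\kappa|\bar D(i)|\le1$, and therefore also

$$\mathbf Ee^{4\kappa\bar D(i)\eta(i)}\le e^{16\kappa^2\bar D(i)^2q\nu_i}.$$

Combine the last two estimates by the Cauchy–Schwarz inequality, and multiply over $i$. With (C3), the potential $F=e^{\kappa\|D\|^2}$ and its next value $F'$ satisfy

$$\ln\mathbf EF'\le\ln F+\kappa q\Big(-\frac{a^2}{2L}+3Lk^2+2N\Big)\le\Big(1-\frac q{2L^2}\Big)\ln F+\frac q{2L^2}\Lambda .$$

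Here we used $a^2\ge\|D\|^2/L$, and set

$$\Lambda=L^2\epsilon^2N+L\le2\sqrt c\,\epsilon^{-2}\ln p .$$

It follows that $\mathbf EF'\le F+e^\Lambda$, whichever pattern causes the update. For the uniform start, Jensen's inequality and (C4) give $\mathbf EF\le\max_i\mathbf Ee^{\kappa LD(i)^2}\le2$. After $t$ updates we therefore have

$$\mathbf EF\le2+te^\Lambda ,\tag{C5}$$

where the configuration is regarded as frozen if the updates cease.

### 5. No solution is reached

Write $S\cdot w=(2/m)\sum_iD(i)+\omega$, where $\omega$ collects the deviations of the signs from their means. By (C2), at a solution one of the two terms exceeds $c_1Y/16$.

If the first term does, then $2\|D\|/\sqrt m>c_1Y/16$, and so $\ln F\ge2^{-16}c_1^2\epsilon^{-2}\ln p$. By (C5), this has probability at most $(2+te^\Lambda)\,p^{-2^{-16}c_1^2/\epsilon^2}$ after update $t$.

For the second term, all but $k$ of the signs in $A\cup B$ are redrawn at each update, and all are freshly drawn at the start. The old signs contribute at most $2k\le4\sqrt c\,Y\le c_1Y/32$. By Hoeffding's inequality, the new ones contribute more than $c_1Y/32$ with probability at most $p^{-2^{-11}c_1^2/\epsilon^2}$.

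Sum both bounds over $0\le t\le p^{c/\epsilon^2}$. For small $c$ the total is at most $p^{-c/\epsilon^2}$. This proves Theorem 3.

---

[1] W. Senn and S. Fusi, Phys. Rev. E **71**, 061907 (2005).

[2] S. Fusi and L. F. Abbott, Nat. Neurosci. **10**, 485 (2007).

[3] S. Fusi, P. J. Drew, and L. F. Abbott, Neuron **45**, 599 (2005).

[4] S. Lahiri and S. Ganguli, in *Advances in Neural Information Processing Systems* (2013), Vol. 26.

[5] C. Baldassi, A. Braunstein, N. Brunel, and R. Zecchina, Proc. Natl. Acad. Sci. U.S.A. **104**, 11079 (2007); C. Baldassi, J. Stat. Phys. **136**, 902 (2009).

[6] A. B. J. Novikoff, in *Proceedings of the Symposium on the Mathematical Theory of Automata* (1962), Vol. 12, p. 615.

[7] A. Cherkaev, W. Tai, J. Phillips, and V. Srikumar, arXiv:1905.11478.

[8] H. Li, S. De, Z. Xu, C. Studer, H. Samet, and T. Goldstein, arXiv:1706.02379.

[9] N. Littlestone and M. K. Warmuth, *Relating Data Compression and Learnability*, technical report, University of California, Santa Cruz (1986).

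[10] E. Meron and M. Feder, IEEE Trans. Inf. Theory **50**, 1506 (2004).

[11] M. Kapralov and R. Panigrahy, arXiv:1008.3672.

[12] M. E. Hellman and T. M. Cover, Ann. Math. Stat. **41**, 765 (1970).

[13] P. Raghavan, J. Comput. Syst. Sci. **37**, 130 (1988).

[14] T. M. Cover, Ann. Math. Stat. **40**, 828 (1969); for a survey see T. Berg, O. Ordentlich, and O. Shayevitz, arXiv:2312.15225.

[15] C. A. O'Cinneide, Numer. Math. **65**, 109 (1993).
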